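\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{\textbf{Lossy quantum data compression with guaranteed distortion}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classical memoryless source can be compressed at its rate-distortion function by variable-length codes that never exceed the permitted distortion. We show that this fails for quantum sources, and we find the function that takes its place when entanglement is free. For every finite-dimensional memoryless source and every distortion observable, we give a single-letter formula for the least distortion at which many uses of a channel can be approximated, on the source, by an operation with zero excess-distortion probability. Half the mutual information, minimized under a constraint on this quantity, is the optimal qubit rate of fixed-length codes whose output approaches that of such an operation. It is also the optimal expected length per letter of codes with exactly zero excess-distortion probability at a positive distortion level, provided that codeword lengths may be in superposition and that the observable is covariant and admits a channel of zero distortion. The entanglement-fidelity observable meets both conditions, and for it the new distortion is the trace distance. The resulting rate strictly exceeds the usual one whenever the distortion and the usual rate are positive and the full-rank source is not maximally mixed. The same method gives a Chernoff bound for arbitrary quantum noise, which identifies the diamond distance as the exact fraction of systems that a memoryless channel corrupts.
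\end{abstract}

\section{Introduction}

The user of a lossy code often wants a guarantee: in no run should more than a fraction $D$ of the data be corrupted. In classical information theory such a guarantee costs nothing to first order. An encoder can compare its input with the chosen codeword and, in the rare event that they are too far apart, send a longer description. The resulting $D$-semifaithful codes attain Shannon's rate-distortion function \cite{OS90,ZYW97}, and their finer performance is still being studied \cite{K26,Fan26}.

Quantum rate distortion theory began with Barnum \cite{B00}, who constrained the average entanglement fidelity. Under a mean distortion constraint, the entanglement-assisted rate has a single-letter formula \cite{DHW13,WDHW13}. Datta, Renes, Renner, and Wilde \cite{DRRW13} made it possible to speak of the \emph{event} that the distortion exceeds $D$, by introducing the excess-distortion projector. They proved that the rate is unchanged if the probability of this event is required to tend to zero.

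In this paper we ask what happens when the event is excluded. There are two reasons to expect the question to be of a different nature from its classical counterpart.
\begin{enumerate}
\item The classical repair is unavailable. The excess-distortion projector acts jointly on the output and on an inaccessible reference system. Removing the unlikely part of the output state changes the reference, and the result need not be obtainable by any operation on the source that succeeds with high probability.
\item The guarantee has a meaning in error correction. For the entanglement-fidelity observable, a code on $n$ letters has zero excess-distortion probability exactly when all its Kraus operators are linear combinations of errors on at most $nD$ letters. An outer quantum code of distance greater than $2nD$ then removes the distortion perfectly.
\end{enumerate}

We find that the guarantee changes the rate at first order. Its effect is to replace the mean distortion by another single-letter quantity, which is convex but in general not linear in the output state. For the entanglement-fidelity observable, the infidelity is replaced by the trace distance.

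Several earlier lines of work are related to ours. Lossless quantum codes with codeword lengths in superposition were developed in \cite{SW01,BF02}, and Koashi and Imoto \cite{KI02} showed that quantum information cannot be compressed without error when the lengths are classical. Duan and Winter \cite{DW16} studied the cost of simulating a channel whose Kraus operators lie in a prescribed subspace. Their asymptotic problem concerns tensor powers of that subspace, which corresponds to $D=0$ here. Filtrations of operators by weight are the quantum metrics of Kuperberg and Weaver \cite{KW12}. The trace distance is also the single-letter value of the quantum Wasserstein distance of \cite{DMTL21}, which is defined by decomposing differences of states. We know of no previous rate-distortion theorem for quantum sources with zero excess-distortion probability.

\section{Overview of Results}

All systems are finite-dimensional, and the source is memoryless. Our results are as follows.

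\begin{itemize}
\item We define the \emph{guaranteed distortion} $\gamma(\omega)$ of a single-letter output state $\omega$. It is the value of a semidefinite program when the distortion observable has integer eigenvalues, and a uniform limit of rescaled such values in general. Theorem~\ref{thm:coupling} shows that $\omega^{\otimes n}$ can be approximated with zero excess-distortion probability at every level $D>\gamma(\omega)$, and that the fidelity is exponentially small at every level $D<\gamma(\omega)$.

\item Theorem~\ref{thm:main} is a coding theorem for the function
\[
R_g(D)=\tfrac12\min\{I(R;B)_\omega:\gamma(\omega)\le D\}.
\]
For every distortion observable, $nR_g(D)$ is a lower bound on the expected length of any entanglement-assisted code with zero excess-distortion probability. For $D>\min\gamma$, the function is the optimal fixed-length rate when the guarantee may be met up to a vanishing error. Under two further conditions on the observable, and for $D>0$, it is attained with no error at all by codes whose lengths are in superposition.

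\item For the entanglement-fidelity observable, both conditions hold and $\gamma(\omega)=\frac12\|\omega-\varphi\|_1$, where $\varphi$ purifies the source. If the source has full rank and is not maximally mixed, then $R_g(D)$ is strictly larger than the usual rate at every $D>0$ where the latter is positive (Theorem~\ref{thm:fidelity}). For this observable we also solve the fixed-length problem with zero excess-distortion probability, with and without entanglement (Proposition~\ref{prop:fixed}).

\item Theorem~\ref{thm:chernoff} does not refer to a source. If $p=\frac12\|\cN-\id\|_\diamond>0$, then $\cN^{\otimes n}$ is exponentially close to an operation with errors of weight at most $(1+\delta)pn$, for any $0<\delta\le1$, and $p$ cannot be replaced by a smaller number. The bound is independent of the dimension and allows different channels on different systems.
\end{itemize}

Sections~\ref{sec:notation} and~\ref{sec:codes} contain the definitions. Sections~\ref{sec:converse} and~\ref{sec:direct} give the converse and achievability bounds, and Section~\ref{sec:theorem} combines them. Section~\ref{sec:fidelity} treats the entanglement-fidelity observable.

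\section{Notation and Definitions}\label{sec:notation}

The source is a state $\rho$ on $A$. We restrict $A$ to the support of $\rho$, so that $\rho>0$. Fix a purification $\ket\varphi_{RA}$ with $|R|=|A|$, and write $\varphi=\ket\varphi\bra\varphi$ and $\rho_R=\tr_A\varphi$. The map $K\mapsto K\ket\varphi$ is then a bijection from operators $A\to B$ to vectors in $RB$. The states obtainable by applying a channel to $A$ form the set
\[
\cS:=\{\omega_{RB}\ge0:\ \omega_R=\rho_R\}.
\]
For an operator $V:A^n\to B^nE$ we write
\[
\xi(V):=\tr_E V\varphi^{\otimes n}V^\dagger .
\]
For a single-letter observable $Z$, we denote by $Z_n$ the sum of its copies on $n$ letters, and by $\one\{Z\le x\}$ a spectral projector. For a state $\Omega$ on $R^nB^n$, the average of its $n$ single-letter marginals is $\overline\Omega$. The symbol $\|\cdot\|$ denotes the operator norm or the norm of a vector, and $F(\xi,\omega)=\|\sqrt\xi\sqrt\omega\|_1$. Entropies and $\log$ are to base two.

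A \emph{distortion observable} is an operator $\Delta\ge0$ on $RB$, and $d_{\max}:=\|\Delta\|$. The \emph{excess-distortion probability} of $\Omega$ at level $D$ is $\tr\Omega\,\one\{\Delta_n>nD\}$ \cite{DRRW13}. The usual entanglement-assisted rate-distortion function is
\[
R_{ea}(D):=\tfrac12\min\{I(R;B)_\omega:\ \omega\in\cS,\ \tr\Delta\omega\le D\}.
\]

An entanglement-assisted code consists of a shared state on $T_AT_B$, an encoding channel $A^nT_A\to M$, and a decoding channel $MT_B\to B^n$. Its \emph{output} is the state $\Omega$ on $R^nB^n$ that it produces from $\varphi^{\otimes n}$. We use two standard facts. First, every code satisfies
\begin{equation}\label{eq:info}
nI(R;B)_{\overline\Omega}\le I(R^n;B^n)_\Omega\le I(R^n;M|T_B)\le 2H(M),
\end{equation}
by convexity and superadditivity of the mutual information, data processing, and the independence of $R^n$ and $T_B$ \cite{DHW13}. Second, for every $\omega\in\cS$ and every qubit rate above $\frac12I(R;B)_\omega$, state splitting gives codes with $\|\Omega-\omega^{\otimes n}\|_1\to0$ \cite{D06,ADHW09}.

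We also need the following consequence of the Wiener--Masani factorization theorem \cite{WM57}.

\begin{lemma}\label{lem:WM}
Let $Q$ be a continuous function from the unit circle to the positive definite matrices. There is a matrix function $\Phi$ such that $\Phi$ and $\Phi^{-1}$ are bounded and analytic in the open unit disc, and $\Phi^\dagger\Phi=Q$ almost everywhere on the circle.
\end{lemma}

Finally, we recall the elementary implication
\begin{equation}\label{eq:douglas}
\ket x\bra x\le\sum_j\ket{x_j}\bra{x_j}\quad\Longrightarrow\quad \ket x=\sum_jc_j\ket{x_j}\ \text{ for some $c_j$ with }\sum_j|c_j|^2\le1 .
\end{equation}

\section{Quantum Rate Distortion Coding with Guaranteed Distortion}\label{sec:codes}

\subsection{Codes}

\begin{definition}
An operator $V:A^n\to B^nE$ has \emph{weight at most $k$} if $\one\{\Delta_n>k\}V\ket\varphi^{\otimes n}=0$. An operator $\xi\ge0$ on $R^nB^n$ is \emph{$k$-faithful} if
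\[
\xi_{R^n}\le\rho_R^{\otimes n}\qquad\text{and}\qquad\tr\xi\,\one\{\Delta_n>k\}=0 .
\]
\end{definition}

The operators of weight at most $k$ form a linear space, and weight bounds add under tensor products. The $k$-faithful operators are exactly the $\xi(V)$ with $V$ a contraction of weight at most $k$. In other words, they are the outputs of trace-non-increasing quantum operations that never incur a total distortion above $k$.

For the \emph{entanglement-fidelity observable} $\Delta=I-\varphi$, with $B\cong A$, the range of $\one\{\Delta_n\le k\}$ is spanned by the product vectors that equal $\ket\varphi$ on all but at most $k$ letters. So $V$ has weight at most $k$ if and only if each of its Kraus operators is a sum of operators acting on at most $k$ letters. This is the weight used in quantum error correction, and it does not depend on $\rho$.

\begin{definition}\label{def:fixed}
An entanglement-assisted code is \emph{$D$-guaranteed up to $\eps$} if its output satisfies $\|\Omega-\xi\|_1\le\eps$ for some $nD$-faithful $\xi$. The least message dimension of such a code is $M_n(D,\eps)$.
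\end{definition}

Such a code has excess-distortion probability at most $\eps$. When $\Delta$ and $\Omega$ are classical the two requirements are identical, since one can take $\xi$ to be the restriction of $\Omega$ to the event $\Delta_n\le nD$.

For variable-length codes we follow Schumacher and Westmoreland \cite{SW01}. The message space has an orthonormal basis labelled by a finite prefix-free set of binary strings, and the \emph{length observable} $\Lambda$ multiplies each basis vector by the length of its label.

\begin{definition}
The least expectation of $\Lambda$, over all variable-length entanglement-assisted codes on $n$ letters with zero excess-distortion probability at level $D$, is $\ell_n(D)$.
\end{definition}

The length need not be measured, so a message may be a superposition of different lengths. Codes with classical lengths are a special case.

\subsection{The Guaranteed Distortion of a Single Letter}

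\begin{definition}
An \emph{admissible path} is a function $U(t)=\sum_se^{ist}U_s$, where $s$ ranges over a countable subset of $[0,\infty)$, such that
\begin{enumerate}
\item each $U_s:A\to BE$ has weight at most $s$, and $\sum_s(1+s^2)\|U_s\|<\infty$;
\item $\|U(t)\|\le1$ for all real $t$, and $U(0)$ is an isometry.
\end{enumerate}
Its \emph{delay} is $\tau(U):=-i\tr\rho\,U(0)^\dagger U'(0)$. The \emph{guaranteed distortion} of $\omega\in\cS$ is
\[
\gamma(\omega):=\inf\{\tau(U):\ U\text{ admissible},\ \xi(U(0))=\omega\}.
\]
\end{definition}

The delay is real because $\|U(t)\ket\varphi\|^2$ is maximal at $t=0$. One may think of $s$ as an amount withdrawn from a distortion budget, and of $t$ as the variable conjugate to the budget. The withdrawals for different letters add, and the delay is their mean.

Suppose now that $\Delta$ is \emph{integral}, meaning that its eigenvalues lie in $\{0,\dots,L\}$ for an integer $L\ge1$. Given operators $U_0,\dots,U_{L-1},W:A\to BE$ and a Hermitian $T$ on $A$, form the Hermitian block matrix $P$, indexed by $\{0,\dots,L-1,*\}$, with
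\begin{equation}\label{eq:pick}
P_{ij}=\delta_{ij}I-\sum_{l=0}^{\min(i,j)}U_{i-l}^\dagger U_{j-l},\qquad
P_{i*}=I-\sum_{l=0}^iU_l^\dagger W,\qquad P_{**}=T .
\end{equation}
This is a Pick matrix in the sense of interpolation theory \cite{AM02}. For $\omega\in\cS$ define
\begin{equation}\label{eq:sdp}
\beta(\omega):=\min\{\tr\rho T:\ P\ge0,\ \xi(W)=\omega,\ \text{each $U_s$ has weight at most $s$}\}.
\end{equation}

Problem \eqref{eq:sdp} is a semidefinite program. Indeed, consider the Gram matrix with blocks $\tr_EX\varphi Y^\dagger$, where $X,Y\in\{U_0,\dots,U_{L-1},W\}$. It has size $(L+1)|R||B|$, every positive semidefinite matrix of that size arises in this way, and $Y^\dagger X$ is a linear function of the corresponding block. The choice $U_s=0$, $T=LI$ is feasible. Feasibility implies $\|U_s\|\le1$ and $T\ge0$, so the feasible pairs of Gram matrix and $T$ with $\tr\rho T\le L$ form a compact convex set, also when $\omega$ varies over $\cS$. Hence the minimum is attained, and $\beta$ is convex and lower semicontinuous. We will prove that $\beta=\gamma$.

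\section{Converse Bounds}\label{sec:converse}

In this section $\Delta$ is integral. A contraction is bounded on every input, and not just on the given source. We exploit this by testing it on a closed loop of memoryless sources and continuing analytically into the disc. The use of Lemma~\ref{lem:WM} for this purpose comes from complex interpolation of families of norms \cite{CCRSW82}.

\subsection{A Multiplicative Bound}

Let $\cP$ be the set of polynomials $U(z)=\sum_sz^sU_s$ in which $U_s:A\to BE$ has weight at most $s$, with $E$ arbitrary. For $0<r<1$ and $X>0$ on $RB$, let
\[
g(r,X):=\sup\{\tr X\xi(U(r)):\ U\in\cP,\ \|U(z)\|\le1\text{ for }|z|=1\}.
\]

\begin{lemma}\label{lem:mult}
Every $k$-faithful operator $\xi$ on $R^nB^n$ satisfies $r^{2k}\tr X^{\otimes n}\xi\le g(r,X)^n$.
\end{lemma}

\begin{proof}
We may assume that $k$ is a non-negative integer. Write $\xi=\xi(V)$ with $V$ a contraction of weight at most $k$. Fix $g'>g(r,X)$, and put $v(U):=\tr X\xi(U(r))$.

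In the space of continuous Hermitian-valued functions on the circle, consider the sets
\[
\{f:\ f(z)<I\text{ for all }z\}\qquad\text{and}\qquad\{U^\dagger U:\ U\in\cP,\ v(U)\ge g'\}.
\]
The first is open and convex. The second is nonempty, and it is convex because we can take direct sums in $E$. They are disjoint by the definition of $g$, so a nonzero continuous functional $\mathcal L$ is no larger on the first than on the second. The first set is closed under subtracting non-negative functions, so $\mathcal L$ is positive. Normalize it by $\mathcal L(I)=g'$. Then $\mathcal L\ge g'$ on the second set, and homogeneity gives
\[
v(U)\le\mathcal L(U^\dagger U)\qquad\text{for all }U\in\cP .
\]

The functional $\mathcal L$ is integration against a positive matrix-valued measure. Apply the last inequality to $U(e^{i\alpha}z)$ and average over $\alpha$ with the Poisson kernel of parameter $\lambda<1$. By convexity, the left side is then at least $\tr X\xi(U(r'))$, where $r'=\lambda r$. On the right side the measure is replaced by one with a continuous density and the same total trace. Let $\mu$ be the harmonic measure of the circle at $r'$, and let $\eta>0$. Dividing the density by that of $\mu$ and adding a small multiple of $I$, we obtain a continuous function $\sigma(z)>0$ on $A$ such that
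\begin{equation}\label{eq:loop}
\int\tr\sigma\,d\mu\le g'+\eta,\qquad \tr X\xi(U(r'))\le\int\tr\sigma U^\dagger U\,d\mu\quad\text{for all }U\in\cP .
\end{equation}

Let $S(z):=\rho^{-1/2}\sigma(z)^T\rho^{-1/2}$, regarded as an operator on $R$ by means of the Schmidt bases. Then $\tr\sigma K^\dagger K=\bra\varphi K^\dagger(S\otimes I)K\ket\varphi$ for all $K$. By Lemma~\ref{lem:WM}, choose $\Phi$ with
\[
\Phi(z)^\dagger\Phi(z)=(z^\Delta)^\dagger(S(z)\otimes I_B)z^\Delta
\]
almost everywhere on the circle. For any polynomial $f$ with values in $RB$, the equation $U(z)\ket\varphi=z^\Delta f(z)$ defines an element of $\cP$. So \eqref{eq:loop} gives
\[
\|X^{1/2}(r')^\Delta f(r')\|^2\le\int\|\Phi f\|^2\,d\mu .
\]
By density this holds for all $f$ in the Hardy space $H^2$. Taking $f=\Phi^{-1}x$ for constant vectors $x$, we conclude that
\begin{equation}\label{eq:dominate}
X\le\Gamma^\dagger\Gamma,\qquad\Gamma:=\Phi(r')(r')^{-\Delta}.
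\end{equation}

Since $V$ has weight at most $k$, the function
\[
h(z):=\Phi(z)^{\otimes n}z^{k-\Delta_n}V\ket\varphi^{\otimes n}
\]
is bounded and analytic in the disc. Since $V$ is a contraction, almost everywhere on the circle
\[
\|h(z)\|^2=\tr\sigma(z)^{\otimes n}V^\dagger V\le(\tr\sigma(z))^n .
\]
The function $\|h\|^{2/n}$ is subharmonic, so $\|h(r')\|^{2/n}\le\int\tr\sigma\,d\mu\le g'+\eta$. On the other hand, \eqref{eq:dominate} gives $\|h(r')\|^2\ge(r')^{2k}\tr X^{\otimes n}\xi$. Now let $\lambda\to1$, $\eta\to0$, and $g'\to g(r,X)$.
\end{proof}

\subsection{Passing to the Boundary}

\begin{proposition}\label{prop:converse}
Let $Z$ be Hermitian on $RB$, and let $c(Z):=\max_{\omega\in\cS}[\tr Z\omega-\beta(\omega)]$. For every $\eta>0$ there is $y>0$ such that, for all $n$, all $k$, and all $k$-faithful $\xi$,
\begin{equation}\label{eq:mgf}
\tr\xi\,e^{yZ_n}\le\exp\big(y\,[k+nc(Z)+n\eta]\big).
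\end{equation}
\end{proposition}

\begin{proof}
Put $r=e^{-y/2}$ and $g_y=g(r,e^{yZ})$. By Lemma~\ref{lem:mult}, it suffices to prove that $\limsup_{y\downarrow0}y^{-1}\ln g_y\le c(Z)$.

For each $y$, choose a polynomial $U$ that attains the supremum $g_y$ to within $y^2$. By the maximum principle $\|U(r)\|\le1$, so
\[
T:=\frac{I-U(r)^\dagger U(r)}{1-r^2}\ge0 .
\]
Using $\ln g_y\le g_y-1$ and expanding $e^{yZ}$, we find
\begin{equation}\label{eq:expand}
\frac{\ln g_y}{y}\le\tr Z\xi(U(r))-\frac{1-e^{-y}}{y}\tr\rho T+O(y).
\end{equation}
The polynomial $z^LW$, with $W$ any isometry, shows that the left side is at least $-L-\|Z\|$. Hence $T$ stays bounded as $y\downarrow0$.

On square-summable sequences $x=(x_0,x_1,\dots)$ in $A$, define $(\mathcal Tx)_l=\sum_sU_sx_{l+s}$. This is a compression of multiplication by $U(\bar z)$ on the circle, so $I-\mathcal T^\dagger\mathcal T\ge0$. Evaluate this form on the sequences supported at a single position $i<L$ and on the sequences $(r^la)_{l\ge0}$, $a\in A$. The result is a positive semidefinite block matrix. Its $(i,j)$ blocks are the $P_{ij}$ of \eqref{eq:pick}, its last diagonal block is $T$, and its $(i,*)$ blocks are
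\[
r^iI-\sum_{l=0}^ir^lU_{i-l}^\dagger U(r).
\]

The Gram matrices of $(U_0,\dots,U_{L-1},U(r))$ are bounded and have a fixed size. Take a sequence $y\downarrow0$ that realizes the limit superior, and a subsequence along which these matrices and $T$ converge. Since $I-U(r)^\dagger U(r)=(1-r^2)T\to0$, the limit $\omega$ of $\xi(U(r))$ lies in $\cS$. The limit point is feasible in \eqref{eq:sdp} for this $\omega$. So the limit of the right side of \eqref{eq:expand} is at most $\tr Z\omega-\beta(\omega)\le c(Z)$.
\end{proof}

\section{Achievability Results}\label{sec:direct}

\subsection{From the Semidefinite Program to an Admissible Path}

The next proof is the ``lurking isometry'' argument of interpolation theory \cite{AM02}. The operator $C_*$ in it plays the role of the catalyst in the transducers of Belovs, Jeffery, and Yolcu \cite{BY23,BJY24}, where the squared norm of a catalyst measures a query cost.

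\begin{lemma}\label{lem:realize}
If $\Delta$ is integral, then $\gamma(\omega)\le\beta(\omega)$.
\end{lemma}

\begin{proof}
Take an optimal point of \eqref{eq:sdp}, and factor $P_{ij}=C_i^\dagger C_j$ for $i,j\in\{0,\dots,L-1,*\}$, with $C_i:A\to\cX$ and $\cX$ finite-dimensional. Set $C_{-1}=0$. By \eqref{eq:pick} and $W^\dagger W=I$, the assignments
\begin{equation}\label{eq:lurk}
\delta_{i0}a\oplus C_{i-1}a\ \mapsto\ U_ia\oplus C_ia\quad(0\le i<L),\qquad a\oplus C_*a\ \mapsto\ Wa\oplus C_*a
\end{equation}
preserve all inner products. They therefore extend to a contraction
\[
\mathsf U=\begin{pmatrix}\mathsf A&\mathsf B\\ \mathsf C&\mathsf D\end{pmatrix}:A\oplus\cX\to BE\oplus\cX .
\]
Recall that if a contraction preserves the norm of $x$, then $\mathsf U^\dagger\mathsf Ux=x$. Thus, if $\mathsf Dx=ux$ with $|u|=1$, then $\mathsf U(0\oplus x)=0\oplus ux$ and $\mathsf U^\dagger(0\oplus x)=0\oplus\bar ux$. The span of such eigenvectors is therefore a direct summand of $\mathsf U$. Remove it, and project the $C_i$ onto its complement. Then \eqref{eq:lurk} still holds, $C_*^\dagger C_*\le T$, and $\mathsf D$ has spectral radius less than one.

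The functions
\begin{equation}\label{eq:transfer}
C(z):=(I-z\mathsf D)^{-1}\mathsf C,\qquad U(z):=\mathsf A+z\mathsf BC(z)
\end{equation}
are analytic on a neighbourhood of the closed disc, and $\mathsf U(a\oplus zC(z)a)=U(z)a\oplus C(z)a$. Consequently,
\begin{equation}\label{eq:energy}
\|U(z)a\|^2\le\|a\|^2+(|z|^2-1)\|C(z)a\|^2 ,
\end{equation}
and $U$ is contractive on the circle. By \eqref{eq:lurk}, its first $L$ Taylor coefficients are $U_0,\dots,U_{L-1}$, and $C(1)=C_*$, $U(1)=W$. The later coefficients satisfy their weight constraints automatically. So $U(e^{it})$ is an admissible path.

Since $\mathsf U$ preserves the norm of $a'\oplus C_*a'$, it preserves the inner product of this vector with $a\oplus zC(z)a$. This gives $W^\dagger U(z)=I+(z-1)C_*^\dagger C(z)$. The delay is therefore $\tr\rho\,C_*^\dagger C_*\le\tr\rho T$.
\end{proof}

\subsection{From an Admissible Path to an Operation of Low Weight}

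\begin{lemma}\label{lem:fejer}
For any $\Delta$ and any $D>\gamma(\omega)$, there are $nD$-faithful operators $\xi_n$ with $\|\xi_n-\omega^{\otimes n}\|_1\to0$.
\end{lemma}

\begin{proof}
Take an admissible path for $\omega$ with delay $\tau<D$, and put $w=n(D-\tau)$. The Fej\'er kernel $f_w(t)=(1-\cos wt)/(\pi wt^2)$ is a probability density with $\int f_w(t)e^{ixt}dt=(1-|x|/w)_+$. Define
\[
V:=\int f_w(t)e^{-in\tau t}U(t)^{\otimes n}\,dt
=\sum_{s_1,\dots,s_n}\Big(1-\frac{|s_1+\dots+s_n-n\tau|}{w}\Big)_+U_{s_1}\otimes\dots\otimes U_{s_n}.
\]
The first expression shows that $V$ is a contraction, and the second that its weight is at most $n\tau+w=nD$.

The function $u(t)=e^{-i\tau t}\bra\varphi U(0)^\dagger U(t)\ket\varphi$ satisfies $|u|\le1$, $u(0)=1$, and $u'(0)=0$, and it has a bounded second derivative. Hence $|1-u(t)^n|\le\min(2,cnt^2)$ for some constant $c$, and
\[
\Big|1-\bra\varphi^{\otimes n}(U(0)^\dagger)^{\otimes n}V\ket\varphi^{\otimes n}\Big|\le\int\frac{2\min(2,cnt^2)}{\pi wt^2}\,dt=O(\sqrt n/w).
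\]
This tends to zero, so we can take $\xi_n=\xi(V)$.
\end{proof}

\subsection{Exact Simulation with Heralded Failure}

Any error in a channel simulation could destroy an exact guarantee. We therefore need a simulation that is exact whenever it reports success. The next lemma combines the form of convex splitting \cite{ADJ17} with that of probabilistic port-based teleportation \cite{IH09}. Its tail estimate is the argument of Ahlswede and Winter \cite{AW02}. We write $\pi_C=I/|C|$.

\begin{lemma}\label{lem:herald}
Let $\chi_{RC}\ge0$ satisfy $\chi_R\le\rho_R$ and $\chi\le\lambda\rho_R\otimes\pi_C$. Let $0<\eta<1$ and $N\ge3\lambda\eta^{-2}\ln(|R|^2|C|^2/\eta)$. Then there are operators $\theta_j\ge0$ on $\bigotimes_{i\ne j}C_i$ such that
\begin{equation}\label{eq:herald}
\sum_{j=1}^N\chi_{RC_j}\otimes\theta_j\le\rho_R\otimes\pi_C^{\otimes N},\qquad\sum_{j=1}^N\tr\theta_j\ge1-2\eta .
\end{equation}
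\end{lemma}

\begin{proof}
Put $J=|C|\rho_R^{-1/2}\chi\rho_R^{-1/2}$, so that $0\le J\le\lambda I$ and $\tr_CJ\le|C|I$. Let $S=\sum_jJ_{RC_j}$ and $s=\lambda^{-1}\ln(1+\eta)$. By convexity, $e^{sJ}\le I+\eta J/\lambda$, and so $\tr_Ce^{sJ}\le|C|e^{\eta/\lambda}I$. Applying the Golden--Thompson inequality to one summand at a time gives $\tr e^{sS}\le|R||C|^Ne^{N\eta/\lambda}$. Since $(1+\eta)\ln(1+\eta)-\eta\ge\eta^2/3$, the projector $\Pi=\one\{S>(1+\eta)N\}$ satisfies
\[
\rank\Pi\le|R||C|^Ne^{-N\eta^2/(3\lambda)} .
\]
The operator $\tr_{RC_j}\Pi$ therefore has rank at most $|R||C|\rank\Pi\le\eta|C|^{N-1}$. Let $\Theta_j$ be the projector onto its kernel.

The operator $S'=\sum_jJ_{RC_j}\otimes\Theta_j$ satisfies $S'\le S$ and $S'\Pi=0$. Hence
\[
S'=(I-\Pi)S'(I-\Pi)\le(I-\Pi)S(I-\Pi)\le(1+\eta)NI .
\]
The operators $\theta_j=\Theta_j/((1+\eta)N|C|^{N-1})$ now satisfy \eqref{eq:herald}.
\end{proof}

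\section{The Guaranteed-Distortion Coding Theorem}\label{sec:theorem}

We first combine the preceding bounds to characterize $\gamma$.

\begin{theorem}\label{thm:coupling}
For every source and every distortion observable, $\gamma$ is convex and lower semicontinuous on $\cS$. It equals $\beta$ when $\Delta$ is integral. Moreover:
\begin{enumerate}
\item[(a)] If $D>\gamma(\omega)$, there are $nD$-faithful $\xi_n$ with $\|\xi_n-\omega^{\otimes n}\|_1\to0$.
\item[(b)] If $D<\gamma(\omega)$, there is $\alpha>0$ such that $F(\xi,\omega^{\otimes n})\le2e^{-\alpha n}$ for all $n$ and all $nD$-faithful $\xi$.
\item[(c)] If $\Omega$ is an $nD$-faithful state of trace one, then $\gamma(\overline\Omega)\le D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{lem:fejer}. Suppose first that $\Delta$ is integral. By \eqref{eq:mgf} and Markov's inequality, every $nD$-faithful $\xi$ satisfies
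\begin{equation}\label{eq:tail}
\tr\xi\,\one\{Z_n>n(D+c(Z)+2\eta)\}\le e^{-y\eta n}.
\end{equation}
If $D>\gamma(\omega)$, then (a), \eqref{eq:tail}, and the law of large numbers imply $\tr Z\omega\le D+c(Z)$ for all $Z$. Since $\beta$ is convex and lower semicontinuous, $\beta(\omega)=\sup_Z[\tr Z\omega-c(Z)]\le D$. Together with Lemma~\ref{lem:realize}, this proves $\gamma=\beta$.

For general $\Delta$, let $\gamma_m$ be the guaranteed distortion for the integral observable $\lfloor m\Delta\rfloor$. If $U(t)$ is admissible for $\Delta$, then $U(mt)$ is admissible for $\lfloor m\Delta\rfloor$. If $U(t)$ is admissible for $\lfloor m\Delta\rfloor$, then $e^{it/m}U(t/m)$ is admissible for $\Delta$. Thus
\[
\gamma_m/m\le\gamma\le(\gamma_m+1)/m .
\]
As a uniform limit, $\gamma$ is convex and lower semicontinuous. Writing $c(Z)=\max_{\omega\in\cS}[\tr Z\omega-\gamma(\omega)]$ from now on, we have
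\begin{equation}\label{eq:fenchel}
\gamma(\omega)=\sup_Z\,[\tr Z\omega-c(Z)].
\end{equation}
An operator that is $k$-faithful for $\Delta$ is $mk$-faithful for $\lfloor m\Delta\rfloor$, and $\max_\omega[\tr mZ\omega-\gamma_m(\omega)]\le mc(Z)+1$. Applying Proposition~\ref{prop:converse} to $\lfloor m\Delta\rfloor$ and $mZ$, with $m$ large, shows that \eqref{eq:mgf} and \eqref{eq:tail} hold for every $\Delta$.

For (b), choose $Z$ and $\eta>0$ with $\tr Z\omega>D+c(Z)+3\eta$. The projector in \eqref{eq:tail} has exponentially small probability under $\xi$. By Hoeffding's inequality, so does its complement under $\omega^{\otimes n}$. Monotonicity of the fidelity under this measurement gives the claim.

For (c), note that $\overline\Omega\in\cS$. Jensen's inequality and \eqref{eq:mgf} give $\tr Z\overline\Omega\le D+c(Z)+\eta$ for all $Z$ and $\eta>0$, and \eqref{eq:fenchel} completes the proof.
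\end{proof}

Define
\[
R_g(D):=\tfrac12\min\{I(R;B)_\omega:\ \omega\in\cS,\ \gamma(\omega)\le D\},\qquad D_0:=\min_{\omega\in\cS}\gamma(\omega),
\]
with $R_g(D)=\infty$ for $D<D_0$. The function $R_g$ is convex and non-increasing, and hence continuous on $(D_0,\infty)$. For exact achievability we use two conditions.
\begin{itemize}
\item[(Z)] \emph{Zero distortion is attainable:} $\tr\Delta\omega=0$ for some $\omega\in\cS$.
\item[(C)] \emph{Covariance:} $\Delta$ commutes with $G:=\log\rho_R\otimes I-I\otimes Y$ for some Hermitian $Y$ on $B$.
\end{itemize}
Condition (Z) implies $D_0=0$. Condition (C) holds for the entanglement-fidelity observable, with $Y=\log\rho$. It holds with $Y=0$ for every observable if the source is maximally mixed, and for every observable $\sum_x\ket x\bra x\otimes\Delta^x$ if $\rho_R$ is diagonal in the basis $\ket x$.

\begin{theorem}\label{thm:main}
Let $\rho$ be any source and $\Delta$ any distortion observable.
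\begin{enumerate}
\item[(a)] For $D>D_0$,
\[
\lim_{\eps\downarrow0}\liminf_{n\to\infty}\frac1n\log M_n(D,\eps)=\lim_{\eps\downarrow0}\limsup_{n\to\infty}\frac1n\log M_n(D,\eps)=R_g(D).
\]
\item[(b)] For all $n$ and $D$, both $\ell_n(D)$ and $\log M_n(D,0)$ are at least $nR_g(D)$.
\item[(c)] If (Z) and (C) hold, then $\lim_{n\to\infty}\ell_n(D)/n=R_g(D)$ for every $D>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By continuity of $R_g$, there are states $\omega$ with $\gamma(\omega)<D$ and $\frac12I(R;B)_\omega$ arbitrarily close to $R_g(D)$. State splitting approximates $\omega^{\otimes n}$, and so does an $nD$-faithful operator. This proves achievability.

Conversely, take any sequence of codes with $n\to\infty$ and $\eps\to0$, and a subsequence along which $\overline\Omega\to\omega$. By \eqref{eq:tail}, the probability under $\Omega$ that $Z_n>n(D+c(Z)+2\eta)$ tends to zero. Hence $\tr Z\omega\le D+c(Z)$ for all $Z$, and $\gamma(\omega)\le D$. Now use \eqref{eq:info} and the continuity of the mutual information.

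(b) The output of a code with zero excess-distortion probability is $nD$-faithful. By Theorem~\ref{thm:coupling}(c) and \eqref{eq:info}, $H(M)\ge nR_g(D)$. The entropy $H(M)$ is at most $\log|M|$. It is also at most the expectation of $\Lambda$, by Kraft's inequality $\tr2^{-\Lambda}\le1$.

(c) We may assume $d_{\max}>0$. Fix $0<D'<D$ and $\omega$ with $\gamma(\omega)<D'$. Put $\kappa=(D-D')/d_{\max}$, and fix $0<\eta<\min(1,\kappa/3)$. In view of (b) and the continuity of $R_g$, it suffices to achieve the rate $\frac12I(R;B)_\omega+3\eta$.

\emph{Step 1: covariance.} We have $e^{iuG}K\ket\varphi=e^{-iuY}Ke^{iu\log\rho}\ket\varphi$ for every $K$. By (C), this transformation preserves admissible paths and their delays, and it preserves faithfulness on any number of letters. It also preserves the mutual information. Pinching with respect to $G$ is a limit of averages over $u$, so it increases neither $\gamma$ nor the mutual information. We may therefore assume $[\omega,G]=0$, which implies $[\omega_B,Y]=0$. Take $mD'$-faithful operators $\xi_m$ with $\|\xi_m-\omega^{\otimes m}\|_1\to0$. After pinching, we may also assume $[\xi_m,G_m]=0$.

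\emph{Step 2: truncation.} With all entropies evaluated on $\omega$, define
\begin{align*}
\zeta&:=\xi_m\,\one\{\xi_m\le2^{-m(H(RB)-\eta)}\}\,\one\{G_m\ge m(\tr G\omega-\eta)\},\\
Q&:=\one\{\omega_B^{\otimes m}\ge2^{-m(H(B)+\eta)}\}\,\one\{Y_m\ge m(\tr Y\omega_B-\eta)\}.
\end{align*}
The factors in each line commute. Since $0\le\zeta\le\xi_m$, the operator $\zeta$ is $mD'$-faithful. The first projector removes a subspace of dimension at most $2^{m(H(RB)-\eta)}$, whose probability under $\omega^{\otimes m}$ tends to zero. The other three have probability tending to one by the law of large numbers. Hence $\tr\zeta\to1$ and $\tr(I-Q)\zeta\to0$.

The projector $Q$ commutes with $G_m$ and $Y_m$, and $G_m+Y_m=\log\rho_R^{\otimes m}$. So $Q\zeta Q$ is supported where $\rho_R^{\otimes m}\ge2^{-m(H(R)+2\eta)}$. Let $C$ be the range of $Q$, which has dimension at most $2^{m(H(B)+\eta)}$. Then
\begin{equation}\label{eq:imax}
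Q\zeta Q\le2^{m(H(R)-H(RB)+3\eta)}\rho_R^{\otimes m}\otimes Q\le2^{m(I(R;B)+4\eta)}\rho_R^{\otimes m}\otimes\pi_C .
\end{equation}

The operator $Q\zeta Q$ need not be faithful, so we cannot discard the complement of $Q$. We move it coherently to a register that is almost always empty. Let $O=\mathbb C\ket\emptyset\oplus(C'\otimes B^m)$ with $C'\cong C$, let $\ket\Psi_{CC'}$ be maximally entangled, and define an isometry $\Upsilon:B^m\to CO$ by
\[
\Upsilon x=Qx\otimes\ket\emptyset+\ket\Psi_{CC'}\otimes(I-Q)x .
\]
The operator
\[
\chi:=\tr_O\Upsilon\zeta\Upsilon^\dagger=Q\zeta Q+\tr_{B^m}[(I-Q)\zeta]\otimes\pi_C
\]
satisfies the hypotheses of Lemma~\ref{lem:herald} for the source $\rho^{\otimes m}$, with $\lambda=2^{m(I(R;B)+4\eta)}+1$. We can take $\log N\le m(I(R;B)+4\eta)+o(m)$.

\emph{Step 3: a block code.} Alice and Bob share $N$ maximally entangled states of dimension $|C|$. Alice then holds a purification of the right side of the operator inequality in \eqref{eq:herald}. So she has a measurement, with one Kraus operator for each outcome, whose outcome $j\in\{1,\dots,N\}$ leaves the reference and Bob in the unnormalized state $\chi_{R^mC_j}\otimes\theta_j$. One further outcome signals failure. Its probability is at most $1-(1-2\eta)\tr\zeta$, which is at most $3\eta$ for large $m$.

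After outcome $j$, Alice still holds a purification. By Uhlmann's theorem she can prepare $O$ so that the state of $R^mC_jO$ is exactly proportional to $\Upsilon\zeta\Upsilon^\dagger$. She sends a flag for success, the index $j$ by super-dense coding, and $O$. The vector $\ket\emptyset$ is labelled by the string $0$, and the other basis vectors of $O$ by strings of length $1+\lceil2m\log|B|\rceil$ that begin with $1$. Bob inverts $\Upsilon$ on $C_jO$, and the output is exactly proportional to $\zeta$. After a failure, Alice sends only the flag, and Bob outputs a fixed state.

Since $\tr(I-Q)\zeta\to0$, the expected length is at most $\frac12\log N+o(m)$. Fix $m$ so large that this is at most $m(\frac12I(R;B)+3\eta)$ and the failure probability is at most $3\eta$.

\emph{Step 4: bounding the number of failures.} Divide the input into $b=\lfloor n/m\rfloor$ blocks and fewer than $m$ remaining letters. Apply the block code to the blocks in turn, and stop early if $\lfloor\kappa b\rfloor$ failures have occurred. To every letter not yet processed, Alice applies the channel from (Z), and she sends its output uncompressed. The flags tell Bob when this happens, and the concatenated labels form a prefix-free set.

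Given the flags, the output is a tensor product. Its factors are normalized copies of $\zeta$, at most $\kappa b$ arbitrary states of $m$ letters, and states of zero distortion. It is therefore supported where
\[
\Delta_n\le bmD'+\kappa bm\,d_{\max}\le nD .
\]
So the excess-distortion probability is zero. Since $3\eta<\kappa$, the probability of stopping early tends to zero as $n\to\infty$. The expected length per letter is thus at most $\frac12I(R;B)+3\eta+o(1)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:coupling}(a) and the law of large numbers give $\gamma(\omega)\ge\tr\Delta\omega$, so $R_g\ge R_{ea}$. If $\tr_Be^{it\Delta}\omega e^{-it\Delta}=\rho_R$ for all $t$, then $\gamma(\omega)=\tr\Delta\omega$, because $U(t)\ket\varphi=e^{it\Delta}W\ket\varphi$ is admissible when $\xi(W)=\omega$. For $\Delta=\sum_x\ket x\bra x\otimes\Delta^x$ and diagonal $\rho_R$, dephasing $R$ yields an optimizer for $R_{ea}$ with this property. Hence $R_g=R_{ea}$ in that case, in agreement with the classical theory.
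\end{remark}

\section{Results for the Entanglement-Fidelity Distortion Observable}\label{sec:fidelity}

Throughout this section, $B\cong A$ and $\Delta=I-\varphi$.

\subsection{The Trace Distance Replaces the Infidelity}

\begin{theorem}\label{thm:fidelity}
For every full-rank source, $\gamma(\omega)=\frac12\|\omega-\varphi\|_1$. Consequently, for $D>0$,
\[
\lim_{n\to\infty}\frac{\ell_n(D)}n=R_g(D)=\tfrac12\min\big\{I(R;B)_\omega:\ \omega\in\cS,\ \tfrac12\|\omega-\varphi\|_1\le D\big\}.
\]
If $\rho$ is maximally mixed, then $R_g=R_{ea}$. Otherwise, $R_g(D)>R_{ea}(D)$ for every $D>0$ with $R_{ea}(D)>0$.
\end{theorem}

\begin{proof}
The operator $\varphi-\omega$ is traceless and has at most one positive eigenvalue. Its largest eigenvalue is therefore $p:=\frac12\|\omega-\varphi\|_1$. In \eqref{eq:sdp} we have $L=1$ and $U_0=I\otimes\ket v$ for a vector $v\in E$. With $K=\bra vW$, the constraint $P\ge0$ says that
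\begin{equation}\label{eq:schur}
\|v\|\le1,\qquad T\ge0,\qquad(I-K)^\dagger(I-K)\le(1-\|v\|^2)T .
\end{equation}
For a unit vector $x\in RB$, this implies
\[
|\langle x|\varphi\rangle|\le|\bra xK\ket\varphi|+\|(I-K)\ket\varphi\|\le\|v\|\sqrt{\bra x\omega\ket x}+\sqrt{1-\|v\|^2}\sqrt{\tr\rho T}.
\]
By the Cauchy--Schwarz inequality, $\bra x(\varphi-\omega)\ket x\le\tr\rho T$. Thus $\gamma(\omega)\ge p$.

Conversely, $\varphi\le\omega+p\ket x\bra x$ for a top eigenvector $x$ of $\varphi-\omega$. By \eqref{eq:douglas}, there are $v$ and $c$ with $\|v\|^2+|c|^2\le1$ and $\ket\varphi=\bra vW\ket\varphi+c\sqrt p\,\ket x$. So $\|(I-K)\ket\varphi\|^2\le p(1-\|v\|^2)$, and the least $T$ allowed by \eqref{eq:schur} has $\tr\rho T\le p$. (If $\|v\|=1$, then $K=I$ and we take $T=0$.) This proves the formula for $\gamma$. The formula for the rate follows from Theorem~\ref{thm:main}(c).

If $\rho$ is maximally mixed, twirling makes an optimizer for $R_{ea}$ isotropic. For an isotropic state, $p=\tr\Delta\omega$. Hence $R_g=R_{ea}$.

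Finally, suppose that $R_g(D)=R_{ea}(D)>0$ with $D>0$, and let $\omega$ attain $R_g(D)$. Then $\omega$ also attains $R_{ea}(D)$. The function $R_{ea}$ is convex and vanishes at $1$, so $D<1$, and $R_{ea}$ is strictly decreasing where it is positive. It follows that $D=\tr\Delta\omega\le p\le D$. So $\ket\varphi$ is a top eigenvector of $\varphi-\omega$, and hence an eigenvector of $\omega$ with eigenvalue $1-D$. In particular, $\sigma:=\omega_B\ge(1-D)\rho>0$.

We claim that $\omega>0$. If not, mix in the feasible full-rank state $(1-D)\varphi+D\rho_R\otimes\rho$ with a small weight $t$. This raises $H(RB)$ by an amount of order $t\log(1/t)$ and changes $H(B)$ by $O(t)$, contradicting optimality.

Thus $\omega$ is a stationary point of $H(B)-H(RB)$ under the affine constraints $\omega_R=\rho_R$ and $\tr\varphi\omega=1-D$. This means that
\[
\ln\omega=Z\otimes I+I\otimes\ln\sigma+\lambda\varphi
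\]
for a Hermitian $Z$ and a real $\lambda$. Apply both sides to $\ket\varphi$. In the Schmidt bases we find that $Z+\rho^{1/2}(\ln\sigma)^T\rho^{-1/2}$ is a real multiple of $I$. As $Z$ is Hermitian, $\sigma$ must commute with $\rho$. Choose Schmidt bases in which both are diagonal. Then $Z+\ln\sigma$ is a multiple of $I$, and
\[
\omega=a\,\sigma^{-1}\otimes\sigma+b\,\varphi
\]
for some $a>0$ and real $b$. The marginal on $R$ gives $a\sigma^{-1}=(1-b)\rho$. The marginal on $B$ then gives $b(\rho-\sigma)=0$. If $b=0$, then $\omega$ is a product state and $R_{ea}(D)=0$, which was excluded. Hence $\sigma=\rho$, and $\rho^{-1}$ is proportional to $\rho$. So $\rho$ is maximally mixed.
\end{proof}

The guarantee can turn a zero rate into a positive one. Take a qubit source with eigenvalues $1-q$ and $q$, where $0<q<1/5$. The constant output $\ket0$ has mean distortion below $2q$. On the other hand, the test $(\ket{00}+\ket{11})/\sqrt2$ accepts $\varphi$ with probability $\frac12+\sqrt{q(1-q)}$, and any product state with probability at most $\frac12$. Therefore
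\[
R_{ea}(D)=0<R_g(D)\qquad\text{for }\ 2q\le D<\sqrt{q(1-q)}.
\]

\subsection{Fixed-Length Codes with Zero Excess-Distortion Probability}

If the length is fixed and no error is allowed, the spectrum of the source plays no role.

\begin{proposition}\label{prop:fixed}
Let $\rho$ have full rank and dimension $d\ge2$. For $0\le D\le1-d^{-2}$,
\[
\lim_{n\to\infty}\frac1n\log M_n(D,0)=\log d-\tfrac12\big[h_2(D)+D\log(d^2-1)\big],
\]
where $h_2$ is the binary entropy. Without entanglement, the least message dimension is exactly $d^{\,n-\lfloor nD\rfloor}$, for all $n$ and $0\le D\le1$.
\end{proposition}

\begin{proof}
Weight does not depend on $\rho$, so we may take the source to be maximally mixed. The first expression is then $R_g(D)$, and it is a lower bound by Theorem~\ref{thm:main}(b). It is attained by the teleportation method of \cite{DRRW13}: Alice rounds her Bell measurement outcomes to a $d^2$-ary covering code of radius $\lfloor nD\rfloor$ and sends the index by super-dense coding. The resulting error is a Weyl operator of weight at most $nD$. A random choice gives covering codes whose size is within a factor $O(n)$ of the volume bound.

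Without entanglement, let $k=\lfloor nD\rfloor$. Discarding $k$ letters attains the stated dimension. Conversely, the code has Kraus operators of rank at most $|M|$ and weight at most $k$. So the nonzero operators with these two properties define a nonempty projective variety. It is invariant under conjugation by products of invertible upper triangular matrices. These form a connected solvable group, so Borel's fixed point theorem \cite{Bo91} shows that the variety contains a highest weight vector. The operators of weight at most $k$ form the direct sum, over sets $S$ of at most $k$ letters, of the inequivalent irreducible representations $\mathfrak{sl}_d^{\otimes S}\otimes I$ of $GL_d^{\,n}$. Their highest weight vectors are $(\ket1\bra d)^{\otimes S}\otimes I$, of rank $d^{n-|S|}\ge d^{n-k}$. Hence $|M|\ge d^{n-k}$.
\end{proof}

The rank bound in this proof is a sharp quantum Schwartz--Zippel lemma. Weaker bounds for qubits were derived from hypercontractivity in \cite{MO10,Be21}.

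\subsection{A Chernoff Bound for Arbitrary Quantum Noise}

For stochastic noise, the number of errors is a random variable and the classical Chernoff bound applies. For general noise, the usual approach is to expand $\cN^{\otimes n}$ around the identity and use the triangle inequality. In this way Keyl and Werner \cite{KW02} showed that it suffices to correct a fraction of about $2ep$ of errors, where $p=\frac12\|\cN-\id\|_\diamond$. Our construction shows that the weight needed to approximate the noise is asymptotically $pn$.

\begin{theorem}\label{thm:chernoff}
Let $\cN_i$ be channels on systems $A_i$, with isometric extensions $W_i:A_i\to A_iE_i$. Put $p_i=\frac12\|\cN_i-\id\|_\diamond$ and $\mu=\sum_{i=1}^np_i$. For $0<\delta\le1$, there is an operator $V$ of weight at most $(1+\delta)\mu$ such that
\[
\|V-W_1\otimes\dots\otimes W_n\|\le\big(4+\ln\tfrac1\delta\big)\,e^{-\delta^2\mu/2500}.
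\]
It can be taken to be a contraction at twice this error. Conversely, let all $\cN_i$ equal $\cN$, and let $D<\frac12\|\cN-\id\|_\diamond$. Then there is an input on which the output of every quantum operation of weight at most $nD$ has exponentially small fidelity with that of $\cN^{\otimes n}$.
\end{theorem}

\begin{proof}
For the converse, choose a full-rank source with $\frac12\|\cN(\varphi)-\varphi\|_1>D$, and apply Theorems~\ref{thm:coupling}(b) and~\ref{thm:fidelity}.

For the direct part, first consider one channel and omit its index. If $p=0$, put $U(z)=W$, which has weight zero. Suppose $p>0$. By the semidefinite program for the diamond distance \cite{W09}, there is a completely positive $\mathcal M$ with $\mathcal M^\dagger(I)\le pI$ such that $\cN+\mathcal M-\id$ is completely positive. Applying \eqref{eq:douglas} to the Choi operators gives $I=K+\sum_jc_jM_j$. Here $K=\bra vW$, the $M_j$ are Kraus operators of $\mathcal M$, and $\|v\|^2+\sum_j|c_j|^2\le1$. Hence
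\begin{equation}\label{eq:Kbound}
\|I-K\|^2\le p(1-\|v\|^2).
\end{equation}
For every pure input $\psi$, including a reference, we have $\psi-\cN(\psi)\le\psi-K\psi K^\dagger$. So $p\le2\|I-K\|$. With \eqref{eq:Kbound}, this gives $p\le4(1-\|v\|^2)\le8(1-\|v\|)$. Since $\|K\|\le\|v\|$, we obtain $\|(I-K)^{-1}\|\le8/p$.

Set $\mathsf D=I-(I-K^\dagger)/p$, so that $\|(I-\mathsf D)^{-1}\|\le8$, and let
\[
\mathsf U=\begin{pmatrix}I\otimes\ket v&(W-I\otimes\ket v)/\sqrt p\\ \sqrt p\,(I-\mathsf D)&\mathsf D\end{pmatrix}.
\]
This operator maps $x\oplus\sqrt p\,x$ to $Wx\oplus\sqrt p\,x$. It preserves the inner product of such a vector with any $x'\oplus0$, and by \eqref{eq:Kbound} it does not increase the norm of $x'\oplus0$. So it is a contraction. Its lower left block is invertible, and the argument in Lemma~\ref{lem:realize} then shows that $\mathsf D$ has no eigenvalue of modulus one.

Define $C(z)$ and $U(z)$ by \eqref{eq:transfer}. Then $U(0)$ has weight zero, $U(1)=W$, and
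\[
C(z)=\sqrt p\,\big[I-(z-1)(I-\mathsf D)^{-1}\mathsf D\big]^{-1}.
\]
Thus $U$ is analytic near the closed unit disc and on $|z-1|<1/8$. By \eqref{eq:energy}, it is contractive on the circle, and
\begin{equation}\label{eq:growth}
\|U(z)\|^2\le1+\frac{p(|z|^2-1)}{(1-8|z-1|)^2}\qquad\text{for }|z|\ge1,\ |z-1|<1/8 .
\end{equation}

Let $U^{(i)}$ be this function for $\cN_i$. Put $a=\delta/50$, $b=1/(6a)$, $\nu=\delta\mu/(4b)$, and $k=\lfloor(1+\delta)\mu\rfloor$, and define
\[
\Xi(z):=(1+b(1-z))^{-\nu}\,U^{(1)}(z)\otimes\dots\otimes U^{(n)}(z).
\]
The coefficient of $z^j$ in $\Xi$ has weight at most $j$. Let $V$ be the sum of the coefficients with $j\le k$. By the residue theorem,
\begin{equation}\label{eq:contour}
W_1\otimes\dots\otimes W_n-V=\frac1{2\pi i}\oint\frac{\Xi(z)}{z^{k+1}(z-1)}\,dz ,
\end{equation}
where the contour is the boundary of $\{|z|\le1\}\cup\{|z-1|\le a\}$.

On the part of the contour with $|z|=1$, we have $|1+b(1-z)|^2=1+(b+b^2)|z-1|^2\ge37/36$. So $\|\Xi(z)\|\le(37/36)^{-\nu/2}$ there.

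On the remaining arc, let $u=|z|^2-1\in[0,3a]$. Then $bu\le1/2$, and
\[
|1+b(1-z)|^2=1-b(u-a^2)+b^2a^2\ge\tfrac{37}{36}(1-bu)\ge\tfrac{37}{36}e^{-2bu}.
\]
We also have $(1-8a)^{-2}\le1+21a$ and $\ln(1+u)\ge u(1-3a/2)$. Together with \eqref{eq:growth}, these give
\[
\frac{\|\Xi(z)\|}{|z|^{k+1}}\le\Big(\frac{37}{36}\Big)^{-\nu/2}\exp\Big(\frac{\mu u}2\Big[\frac\delta2+1+21a-(1+\delta)\Big(1-\frac{3a}2\Big)\Big]\Big).
\]
The expression in square brackets is at most $24a-\delta/2<0$.

Finally, $(37/36)^{-\nu/2}\le e^{-\delta^2\mu/2500}$ and $\oint|dz|/(2\pi|z-1|)\le1+\frac12\ln(\pi/a)\le4+\ln(1/\delta)$. Substituting in \eqref{eq:contour} proves the bound. Dividing $V$ by $\max(1,\|V\|)$ at most doubles the error.
\end{proof}

\begin{remark}
The proof uses only submultiplicativity of the norm. It therefore applies unchanged when the $\cN_i$ act at $n$ locations of a quantum circuit, with arbitrary isometries between them. The operator $V$ is then a linear combination of circuits, each of which has faults in at most $(1+\delta)\mu$ locations.
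\end{remark}

\section{Conclusion}

We have shown that a vanishing excess-distortion probability and a zero one lead to different first-order theories for quantum sources. The second theory is again single-letter. The mean distortion is replaced by the guaranteed distortion $\gamma$, which for the entanglement-fidelity observable is the trace distance. In the worst case over inputs, the same construction identifies the diamond distance with the asymptotic error weight per letter.

Several questions remain. We do not know whether conditions (Z) and (C) can be removed from Theorem~\ref{thm:main}(c). The codes in that part of the theorem also use lengths in superposition. When the lengths must be classical, Theorem~\ref{thm:main}(b) and the strict gap of Theorem~\ref{thm:fidelity} still apply, but we have not determined the optimal rate. Finally, it would be of interest to find the optimal exponent in Theorem~\ref{thm:chernoff}, and to see whether the analytic method used here can determine how fast the excess-distortion probability decays at a fixed rate.

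\end{document}
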